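# Exact Two-Potential Representation of State-Dependent Dissipation and the Optimal Number of Internal Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned constitutive laws are often built from an energy and a dissipation potential that depends on the driving force alone. The models that generate the training data, such as finite-strain crystal plasticity, have dissipation potentials that also depend on the state. We ask whether this dependence can be removed, with no error in the stress, by adding internal variables, and how many are needed. We work with potentials whose gradients are locally Lipschitz.

On bounded sets of strains, states and times, every nondegenerate material with $k$ internal variables is reproduced exactly with $2k+1$ internal variables. This number is optimal for every $k$ and every number of strain components. Minimal representations need not be unique up to a linear map. One more variable accommodates elastic ranges and gives exact, objective, polyconvex potentials for Taylor-averaged viscoplastic polycrystals.

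These models contain a hidden clock. When two non-commuting slip systems meet at a corner of the elastic range, a representation that rests whenever the crystal does exists if and only if the stress exponent is at least three.

## 1 Introduction

The memory of an inelastic solid is commonly described by internal variables, whose evolution is generated by an energy and a convex dissipation potential [7, 13]. This structure enforces the second law, and it has therefore become a template for neural-network constitutive laws [6, 9, 12].

The template comes in two versions. In one, the dissipation potential depends on both the driving force and the internal state. In the other, which we call *flat*, it depends on the force alone. Jones and Fuhg [9] treat the two as different levels of a modeling hierarchy and compare them numerically.

Raj, Cao, Stuart and Bhattacharya [12] fit a flat, polyconvex model to a Taylor-averaged magnesium polycrystal. They prove that, under a reachability hypothesis, a change of internal variables between equivalent flat models must be linear. They also note that it is unknown whether true potentials exist for their data, and in what dimension.

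There is a tension here. The flow rule $\dot F^p=\sum_\alpha\dot\gamma_\alpha m_\alpha F^p$ of a crystal contains the state $F^p$ explicitly, and flatness is too rigid a property to be expected from a change of coordinates. This suggests the question studied here: *can flatness always be bought with additional internal variables, and at what price?* Our contributions are the following.

**(C1)** Every nondegenerate material with $k$ internal variables has an exact flat representation with $2k+1$ internal variables. Without nondegeneracy, $2k+2$ suffice.

The closest earlier results are geometric. Nash's theorem [10] flattens a quadratic dissipation potential using a number of variables quadratic in $k$; Tao [14] uses it in a similar way for conservative dynamics. For homogeneous potentials the corresponding problem is the isometric embedding of a Finsler manifold in a normed space. Dimension $2k$ suffices locally, but Burago and Ivanov showed that on compact manifolds no bound in terms of $k$ exists [3, 4]. We avoid this obstruction by adjoining a clock, and we need no homogeneity.

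**(C2)** The number $2k+1$ cannot be lowered, and representations of minimal dimension can form uncountably many linear equivalence classes.

The uniqueness theorems of [12], and of [5] for gradient control systems, compare two realizations through a diffeomorphism. Our lower bound assumes only that the stresses agree.

**(C3)** Taylor averages of power-law crystals with energetic hardening have exact flat potentials, with an energy that is both objective and polyconvex.

For this class of crystal models, this settles the existence question noted in [12].

**(C4)** At a corner between non-commuting slip systems, hidden aging can be avoided exactly when the stress exponent satisfies $N\ge3$.

The asymmetry of the slip interaction matrix at finite strain is classical [8, 11]. We determine when additional variables can absorb it.

Section 2 fixes the two classes of models, and Section 3 describes the tools. The results are stated in Section 4 and their limits are discussed in Section 5. Proofs are collected in the Appendix.

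## 2 Mathematical Framework

Fix a compact convex set $X\subset\mathbb R^m$ of strains with nonempty interior, a ball $Z=\{z\in\mathbb R^k:|z|\le R\}$ of states, and a horizon $T\in(0,\infty]$. A *history* is a measurable map $x:[0,T)\to X$. We write $C^{1,1}$ for functions with locally Lipschitz gradient. This is the regularity of the squared-ReLU networks of [12].

### 2.1 Materials and Flat Models

**Definition 2.1.** A *material* is a pair $\psi\in C^{1,1}(X\times\mathbb R^k)$, $H\in C^{1,1}(\mathbb R^k\times\mathbb R^k)$, where $H(z,\cdot)$ is convex and $H\ge0=H(z,0)$. Its stress $\sigma$ is given by
$$\sigma=\psi_x(x,z),\qquad \theta=-\psi_z(x,z),\qquad \dot z=v:=H_\theta(z,\theta),\qquad z(0)=0. \tag{2.1}$$
It is *nondegenerate* if $H(z,\cdot)$ is strongly convex on bounded sets, uniformly for $z\in Z$.

**Definition 2.2.** A *flat model* of dimension $n$ is a pair $\mathcal W\in C^{1,1}(\mathbb R^m\times\mathbb R^n)$, $\mathcal D\in C^{1,1}(\mathbb R^n)$, where $\mathcal D$ is convex and $\mathcal D\ge0=\mathcal D(0)$. Its stress is given by
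$$\sigma=\mathcal W_x(x,\xi),\qquad d=-\mathcal W_\xi(x,\xi),\qquad \dot\xi=V:=\nabla\mathcal D(d),\qquad \xi(0)=0. \tag{2.2}$$

Equation (2.2) is the explicit formulation trained in [12].

**Definition 2.3.** A flat model *represents* a material if, for every history and every $t<T$ with $|z|<R$ on $[0,t]$, the solution of (2.2) exists on $[0,t]$ and the two stresses agree at $t$. The pairs $(z(t),\xi(t))$ obtained in this way form the *reached set* $\mathcal R$. The representation is *non-aging* if, on $X\times\mathcal R$, $v=0$ implies $V=0$.

**Polyconvexity.** At finite strain we may take $x=(F,\operatorname{cof}F,\det F)$. Convexity in $x$ then gives polyconvexity, and the Piola stress follows from $\sigma$ by the chain rule. The next assumption is used only to obtain convex energies.

**Assumption 2.4.** The function $\psi(\cdot,z)$ is strongly convex on $X$, uniformly for $z\in Z$.

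### 2.2 Slip Materials and Taylor Averages

A *slip material* is a material with
$$H(z,\theta)=\sum_\alpha\frac{\kappa_\alpha}{N_\alpha+1}(s_\alpha)_+^{N_\alpha+1},\qquad s_\alpha=\theta\cdot b_\alpha(z)-\tau_\alpha . \tag{2.3}$$
The sum is finite, the $b_\alpha$ are smooth vector fields, and $\kappa_\alpha>0$, $\tau_\alpha\ge0$, $N_\alpha\ge1$. The slip rates are $\dot\gamma_\alpha=\kappa_\alpha(s_\alpha)_+^{N_\alpha}$.

**Single crystals.** Take
$$z=(F^p-I,\gamma),\qquad \psi=W^e(F(F^p)^{-1})+W^h(\gamma),\qquad b_\alpha=(m_\alpha F^p,e_\alpha).$$
Here $m_\alpha$ is a traceless Schmid tensor and $W^h\in C^{1,1}$ is a hardening energy. Then $s_\alpha=\Sigma:m_\alpha-\partial_\alpha W^h-\tau_\alpha$, where $\Sigma$ is the Mandel stress. A two-way slip system is counted twice, and a twin system treated as a pseudoslip is counted once.

**Taylor averages.** All grains see the same $F$, the state lists the states of the grains, and $\psi$ is the volume average of their energies. This is again a slip material, with the volume fractions absorbed into $\kappa_\alpha$ and $\tau_\alpha$.

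## 3 Methodology

### 3.1 Encoding the State in a Rate

The Legendre transform of a flat dissipation potential sees only rates. However, the rates of $(z,tz,t,t^2/2)$ are $(\dot z,z+t\dot z,1,t)$, and these determine both $z$ and $\dot z$. We use variables of this kind, prescribe the values and gradients of both potentials along all processes, and extend the data by convexity.

The extension is supplied by Azagra and Mudarra [1, Theorem 1.3]; see [15] for finite families.

**Lemma 3.1.** *For any family of triples $(y_a,f_a,g_a)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$, define the gap*
$$E(a,a')=f_a-f_{a'}-g_{a'}\cdot(y_a-y_{a'}).$$
*Suppose that $E(a,a')\ge c|g_a-g_{a'}|^2$ for some $c>0$ and all $a,a'$. Then there is a convex function $f$ with Lipschitz gradient such that $f(y_a)=f_a$ and $\nabla f(y_a)=g_a$. If also $E(a,a')\ge c|y_a-y_{a'}|^2$, then $f$ can be chosen strongly convex.*

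The last sentence follows from the first part by subtracting a small multiple of $|y|^2$ from the data.

### 3.2 A Reciprocity Identity

All our obstructions come from one identity. Let a flat model represent a material, and fix $(z,\xi)\in\mathcal R$. Regard $\theta,v,d,V$ and $H_z=H_z(z,\theta)$ as functions of $x$. Set
$$g_x=(\theta,-d),\qquad Y_x=(v,V),\qquad U=\operatorname{span}\{Y_x:x\in X\}\subset\mathbb R^k\times\mathbb R^n,$$
and let $\pi$ be the projection onto $\mathbb R^k$.

**Lemma 3.2.** *The following statements hold.*

1. *For all $x,x'\in X$, the vector $g_x-g_{x'}$ is orthogonal to $U$.*
2. *The difference $H(z,\theta)-\mathcal D(d)$ does not depend on $x$.*
3. *There are a linear form $\lambda$ on $U$, and symmetric bilinear forms $S(g)$ on $U$ depending affinely on $g\in\mathbb R^{k+n}$, such that*
$$S(g_x)[Y_x,e]+H_z\cdot\pi e=\lambda(e)\qquad\text{for all }x\in X,\ e\in U. \tag{3.1}$$

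Part 2 says that Rice's flow potential [13] is observable. In part 3, $S$ plays the role of the Hessian of $\mathcal W-\psi$ in the internal variables. That Hessian need not exist, yet $S(g_x)$ is Lipschitz in $x$.

## 4 Results and Discussion

Sections 4.1 and 4.2 give the matching upper and lower bounds. Section 4.3 treats identifiability, and Section 4.4 treats crystals.

### 4.1 Existence of Flat Potentials

**Theorem 4.1.** *Consider a material with $k$ internal variables.*

*(a) If $T<\infty$ and the material is nondegenerate, it has a representation with $n=2k+1$ and $\mathcal D$ strongly convex.*

*(b) If $T<\infty$, it has a representation with $n=2k+2$.*

*(c) If $\sqrt H$ is $C^{1,1}$ and convex in $\theta$, it has a non-aging representation with $n=2k+5$, valid for $T=\infty$. Along every process, $\mathcal W-\psi$ is constant and $d\cdot\dot\xi=\theta\cdot\dot z$.*

*Under Assumption 2.4, $\mathcal W$ can be chosen nonnegative and strongly convex, jointly in $(x,\xi)$ in (a) and (b), and in $x$ in (c). If a compact group of orthogonal maps preserves $X$ and every $\psi(\cdot,z)$, then $\mathcal W$ can also be chosen invariant.*

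In (a) the internal variables are, up to translation, $(z,sz,s)$, where $s$ is a scalar that relaxes approximately like $e^{-t}$. In (a) and (b) the clock starts out of equilibrium, which the framework of [12] permits. In (c) the clock is an intrinsic time in the spirit of Valanis [16], and it advances only during inelastic flow.

### 4.2 The Optimal Number of Internal Variables

Call a state $z$ *transcendental* if the $3k$ components of $x\mapsto(\theta,v,H_z)$ at that state satisfy no nontrivial real polynomial relation on $X$.

**Theorem 4.2.** *Suppose that a flat model represents a material, and that $(z,\xi)\in\mathcal R$ with $z$ transcendental. Then $n\ge2k$. If $n=2k$, then $\pi:U\to\mathbb R^k$ is an isomorphism.*

**Example 4.3.** Take $k$ Maxwell elements whose creep exponent varies with the viscous strain:
$$m=k,\qquad \psi=\tfrac12|x-z|^2,\qquad H=\sum_i|\theta_i|^{r(z_i)}.$$
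Let $X$ be a neighborhood of $0$, and let $r>2$ be smooth, with $r(0)$ irrational and $r'(0)\ne0$. The functions $x_i$, $x_i^{r(0)-1}$ and $x_i^{r(0)}\log x_i$ are algebraically independent. Hence the initial state is transcendental, and every representation has $n\ge2k$.

**Theorem 4.4.** *For all $k,m\ge1$ and all $X,R,T$, there is a smooth nondegenerate material, with $\psi\ge0$ and satisfying Assumption 2.4, that has no representation with $n\le2k$.*

On a finite horizon, the worst-case price of flatness for nondegenerate materials is therefore exactly $2k+1$ variables. This holds even in uniaxial loading, and whether or not $\mathcal W$ is required to be convex.

### 4.3 Identifiability of Internal Variables

Two representations are *linearly equivalent* if one fixed invertible matrix maps the internal variables of the first to those of the second along all processes.

**Corollary 4.5.** *For $T<\infty$, the material of Theorem 4.4 has uncountably many linearly inequivalent representations of the minimal dimension $2k+1$, each with both potentials strongly convex.*

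The Legendre transforms of these dissipation potentials are $C^1$ and strictly convex, as required in [12]. There is no conflict with the theorem proved there, because $\xi$ stays on a surface of dimension $k+1$ and the reachability hypothesis fails. The corollary shows that minimality of $n$ alone does not give linear identifiability.

### 4.4 Crystal Plasticity

**Corollary 4.6.** *Consider a Taylor average of finitely many crystals as in Section 2.2, with $k$ state variables in total. Suppose that each $W^e$ is objective and is a $C^2$ function of the minors, with positive definite Hessian on the half-space where the determinant variable is positive. Fix $R$ and a compact set of deformation gradients with $\det F>0$.*

*For $T<\infty$, the Piola stress is reproduced exactly by a flat model with $n=2k+2$ whose energy is objective and jointly convex in $(F,\operatorname{cof}F,\det F,\xi)$. If all $N_\alpha\ge3$, it is reproduced for $T=\infty$ by a non-aging, objective, polyconvex flat model with $n=2k+5$.*

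The exponent three is sharp.

**Definition 4.7.** An interior point $x_*$ of $X$ is a *non-commuting corner* of a slip material if the following hold at $(x,z)=(x_*,0)$:

- $s_1=s_2=0$, and $s_\alpha<0$ for all other $\alpha$;
- $s_1$ and $s_2$ are differentiable in $x$, with linearly independent gradients;
- $\theta\cdot\big((\nabla b_1)b_2-(\nabla b_2)b_1\big)\ne0$.

**Theorem 4.8.** *Let a slip material have a non-commuting corner and a common exponent $N\ge1$. It has a non-aging representation, of any finite dimension, if and only if $N\ge3$.*

No convexity of the energies is assumed, so the theorem applies with $x=F$.

**Example 4.9.** For a crystal, the last condition of Definition 4.7 reads $\Sigma:(m_1m_2-m_2m_1)\ne0$. Take the systems $\pm e_1\otimes e_2$ and $\pm e_2\otimes e_3$, with no hardening and a small threshold $\tau>0$. Suppose the reference state is stress-free with positive definite elastic moduli. Then $F\mapsto(\Sigma_{12},\Sigma_{23},\Sigma_{13})$ is a submersion at $I$. There are thus nearby strains with $\Sigma_{12}=\Sigma_{23}=\tau$ and $\Sigma_{13}\ne0$, and each is a non-commuting corner.

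## 5 Conclusion

On bounded sets, dropping the state from the dissipation potential loses no stress response. It can, however, raise the number of internal variables from $k$ to $2k+1$, and the resulting variables need not be identifiable. The dimension found by training a flat model may therefore reflect the architecture as well as the material.

The results have three limits. First, they concern exact representation by $C^{1,1}$ potentials, so they do not address a fixed finite network or explain the 2% accuracy obtained with six variables in [12]. Second, the lower bound is a worst-case statement, and the minimal dimension for a particular polycrystal remains open. Third, for degenerate materials we have not decided between $2k+1$ and $2k+2$, and we do not claim that $2k+5$ is optimal.

## Appendix A Proofs

### A.1 Preliminary Estimates

A prime denotes evaluation at a second index, and $\Delta$ means primed minus unprimed. The positive constants $c,C$ do not depend on the indices.

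If $\phi\ge0$ is $C^{1,1}$ on a Euclidean space, then
$$|\nabla\phi|^2\le C\phi\quad\text{on bounded sets}. \tag{A.1}$$
Indeed, $0\le\phi(y-\nabla\phi(y)/L)\le\phi(y)-|\nabla\phi(y)|^2/(2L)$ for $L$ large.

Let $H\in C^{1,1}$ be convex in $\theta$, let $v=H_\theta$, and let $\Theta$ be a closed ball. On $Z\times\Theta$,
$$J_H:=H-H'+v'\cdot\Delta\theta+H_z\cdot\Delta z\ \ge\ c|\Delta v|^2-C|\Delta z|^2. \tag{A.2}$$
To see this, write
$$J_H=\big[H+H_z\cdot\Delta z-H(z',\theta)\big]+\big[H(z',\theta)-H'-v'\cdot(\theta-\theta')\big].$$
The first bracket is $O(|\Delta z|^2)$. The second is a nonnegative function of $\theta$, so by (A.1) it is at least $c|H_\theta(z',\theta)-v'|^2$. Finally, $H_\theta(z',\theta)=v+O(|\Delta z|)$. In the nondegenerate case the second bracket is at least $c|\Delta\theta|^2$, so (A.2) holds with $\Delta\theta$ in place of $\Delta v$.

Under Assumption 2.4, Young's inequality gives, on $X\times Z$,
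$$E_\psi:=\Delta\psi-\psi_x\cdot\Delta x+\theta\cdot\Delta z\ \ge\ c|\Delta x|^2-C|\Delta z|^2. \tag{A.3}$$

### A.2 Proof of Theorem 4.1

If Assumption 2.4 fails, add a large multiple of $|x|^2$ to $\psi$, and subtract it from $\mathcal W$ at the end. We may therefore use (A.3).

In each case we propose a trajectory $\xi$, with velocity $V$ and force $d$. We then construct potentials satisfying
$$\nabla\mathcal W(x,\xi)=(\psi_x,-d),\qquad\nabla\mathcal D(d)=V.$$
The right-hand side of (2.2) is locally Lipschitz in $\xi$. Hence, after a translation that makes $\xi(0)=0$, the proposed trajectory is the unique solution and the stresses agree.

For (a) and (b), first replace $\psi$ by $\psi+\frac B2|z|^2$ and $H$ by $H(z,\theta+Bz)$. This leaves $z(t)$ and $\sigma(t)$ unchanged. For large $B$ it gives
$$E_\psi\ge c(|\Delta x|^2+|\Delta z|^2). \tag{A.4}$$
The normalization $H\ge0=H(z,0)$ is lost, but these two cases do not use it. In all cases, $\Theta$ is a ball containing $\theta(X\times Z)$.

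**Part (a).** Let $a=(z,\theta,s)\in Z\times\Theta\times[e^{-2T},1]$. Fix $\Lambda$ so that
$$J_H+\tfrac\Lambda2|\Delta z|^2\ge c(|\Delta z|^2+|\Delta\theta|^2).$$
For large $A$, define
$$u=\Lambda z-H_z,\qquad \omega=-\tfrac12\Big(s+\sqrt{s^2-4\,v\cdot u/A}\Big),\qquad p=u/\omega .$$
Then $-2s\le\omega\le-s/2$. The functions $\omega$ and $p$ are bounded and Lipschitz in $a$, uniformly for large $A$, and they satisfy
$$\Lambda z=H_z+\omega p,\qquad A(\omega+s)=-v\cdot p. \tag{A.5}$$
Along a process, let $\dot s=\omega$ and $s(0)=1$. Then $s$ stays in $[e^{-2T},1]$. Put
$$\xi=(z,\ sz,\ s),\qquad V=(v,\ sv+\omega z,\ \omega),\qquad d=(\theta-sp,\ p,\ -As-p\cdot z).$$

For $\mathcal D$, use the triples $\big(d,\ H-\frac\Lambda2|z|^2+\frac A2s^2,\ V\big)$. Direct calculation gives
$$V'\cdot(d-d')=-v'\cdot\Delta\theta+\Delta s\,v'\cdot p+\omega'(p\cdot\Delta z+A\Delta s).$$
By (A.5), the gap is
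$$E(a,a')=J_H+\tfrac\Lambda2|\Delta z|^2-\tfrac A2(\Delta s)^2-\Delta\omega\,(A\Delta s+p\cdot\Delta z)-\Delta s\,p\cdot\Delta v .$$
Substituting $-\Delta\omega=\Delta s+\Delta(v\cdot p)/A$ yields
$$\begin{aligned}E(a,a')={}&J_H+\tfrac\Lambda2|\Delta z|^2+\tfrac A2(\Delta s)^2\\&+\Delta s\,\big[p\cdot\Delta z+\Delta(v\cdot p)-p\cdot\Delta v\big]+A^{-1}\Delta(v\cdot p)\,p\cdot\Delta z .\end{aligned}$$
The second line is at most $\frac A4(\Delta s)^2+C|\Delta a|^2/A$ in absolute value, with $C$ independent of $A$. Thus $E\ge c|\Delta a|^2$ for large $A$. Since $d$ and $V$ are Lipschitz in $a$, Lemma 3.1 gives a strongly convex $\mathcal D$.

For $\mathcal W$, use the triples $\big((x,\xi),\ \psi+\frac A2s^2,\ (\psi_x,-d)\big)$, indexed by $(x,z,s)$ with $\theta=\theta(x,z)$. We have
$$d\cdot\Delta\xi=\theta\cdot\Delta z-As\Delta s+\Delta s\,p\cdot\Delta z.$$
The gap of the primed triple over the unprimed one is therefore
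$$E_\psi+\tfrac A2(\Delta s)^2+\Delta s\,p\cdot\Delta z.$$
By (A.4), for large $A$ this is at least $c(|\Delta x|^2+|\Delta z|^2+|\Delta s|^2)$. The points and gradients are Lipschitz in $(x,z,s)$, so Lemma 3.1 gives a strongly convex $\mathcal W$.

It remains to normalize. Let $d_0$ minimize $\mathcal D$. Replace $\mathcal D$ by $\mathcal D(\cdot+d_0)-\mathcal D(d_0)$ and $\mathcal W$ by $\mathcal W+d_0\cdot\xi$. This does not change the evolution or the stress. Adding a constant then makes $\mathcal W\ge0$.

**Part (b).** Let $a=(z,\theta,t)\in Z\times\Theta\times[0,T]$, and put $p=\Lambda z-H_z$ and $q=At-v\cdot p$. Define
$$\xi=(z,\ tz,\ t,\ t^2/2),\qquad V=(v,\ tv+z,\ 1,\ t),$$
$$d=(\theta-tp,\ p,\ -A_1t-p\cdot z-qt,\ q).$$
Prescribe the value $H-A_1t-\frac\Lambda2|z|^2-\frac A2t^2$ for $\mathcal D$, and the value $\psi+\frac{A_1}2t^2$ for $\mathcal W$. The two gaps, computed as in (a), are
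$$J_H+\tfrac\Lambda2|\Delta z|^2+\tfrac A2(\Delta t)^2-\Delta t\,p\cdot\Delta v$$
and
$$E_\psi+\tfrac12(A_1+q)(\Delta t)^2+\Delta t\,p\cdot\Delta z .$$

Choose $\Lambda$, then $A$, then $A_1$ large. By (A.2), the first gap is at least $c(|\Delta v|^2+|\Delta z|^2+|\Delta t|^2)$, which controls $|\Delta V|^2$. By (A.4), the second is at least $c(|\Delta x|^2+|\Delta z|^2+|\Delta t|^2)$.

Lemma 3.1 now gives a convex $\mathcal D$ and a strongly convex $\mathcal W$. Add to $\mathcal D$ the squared distance to a ball containing all the prescribed forces. Then $\mathcal D$ has a minimizer, and we normalize as in (a).

**Part (c).** Put $G=\sqrt{2H}$, $w=G_\theta$ and $p=-G_z$, so that $\dot z=Gw$. Let $\dot\varphi=G$ and $\varphi(0)=0$. With $\nu(z)=(1,z,|z|^2)$, define
$$\xi(z,\varphi)=\big(\nu(z)\cos\varphi,\ \nu(z)\sin\varphi,\ \varphi\big)\in\mathbb R^{2k+5}.$$
Its velocity is $V=G\eta$, where $\eta=\xi_zw+\xi_\varphi$.

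For $a=(z,\theta,\varphi)\in Z\times\Theta\times\mathbb R$, define $d$ by the following identity in $(z',\varphi')$, in which $\beta=\Delta\varphi$:
$$d\cdot\xi(z',\varphi')=(w\cdot p+\theta\cdot\Delta z)\cos\beta+\big(A+p\cdot\Delta z-\tfrac\Lambda2|\Delta z|^2\big)\sin\beta-A\varphi'. \tag{A.6}$$
The right-hand side is a linear combination of the components of $\xi(z',\varphi')$, with coefficients bounded and Lipschitz in $a$. Its gradient at $(z',\varphi')=(z,\varphi)$ is $(\theta,0)$. In particular, $d\cdot\eta=\theta\cdot w$.

Differentiating (A.6) in the direction $(w',1)$ gives
$$\begin{aligned}E_G:={}&G-G'-\eta'\cdot(d-d')\\={}&J_G+\tfrac\Lambda2|\Delta z|^2+(1-\cos\beta)\big(A+w'\cdot\theta+p\cdot\Delta z-\tfrac\Lambda2|\Delta z|^2\big)\\&+\sin\beta\,\big((\Lambda w'+\theta)\cdot\Delta z-p\cdot\Delta w\big).\end{aligned}$$
Apply (A.2) to $G$, and use $\sin^2\beta\le2(1-\cos\beta)$. Choosing $\Lambda$ and then $A$ large, we obtain
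$$E_G\ge c\big(|\Delta w|^2+|\Delta z|^2+1-\cos\beta\big).$$
The right-hand side controls $|\Delta\eta|^2$.

For $\mathcal D$, use the triples $(d,\ G^2/2,\ G\eta)$ together with $(0,0,0)$. Between triples of the first kind, the gap is
$$\tfrac12(\Delta G)^2+G'E_G\ge c|\Delta(G\eta)|^2,$$
because $G$ and $\eta$ are bounded. The two gaps involving $(0,0,0)$ are $G^2/2$ and $G\,w\cdot\theta-G^2/2$. Convexity and $G(z,0)=0$ give $w\cdot\theta\ge G$, so both are at least $c|G\eta|^2$. Lemma 3.1 gives a convex $\mathcal D$ with minimum $0$ at $0$.

For $\mathcal W$, use the triples $((x,\xi),\psi,(\psi_x,-d))$. The map $\xi$ is bi-Lipschitz on $Z\times\mathbb R$, and (A.6) has bounded second derivatives in $(z',\varphi')$. Hence the gap satisfies
$$E_\psi+d\cdot\Delta\xi-\theta\cdot\Delta z\ge c|\Delta x|^2-C|\Delta\xi|^2.$$
Add $B|\xi|^2$ to the data with $B$ large, apply Lemma 3.1, and subtract it again. The resulting $\mathcal W$ is strongly convex in $x$.

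Write $\xi=(\xi^\perp,\varphi)$. The strong convexity inequality for $\mathcal W+B|\xi|^2$, taken at a data point with the same $\varphi$, gives $\mathcal W\ge-C(1+|\xi^\perp|^2)$. Since $\xi^\perp$ is bounded on the data, adding $C_1(|\xi^\perp|-C_2)_+^2+C_3$ with suitable constants makes $\mathcal W\ge0$ and preserves the prescribed gradients.

The statements on energy and dissipation hold by construction. If $v=0$, then $\theta$ minimizes $H(z,\cdot)$, so $G=0$ and $V=0$. The representation is thus non-aging.

**Invariance.** For $Q$ in the group, $\theta(Qx,z)=\theta(x,z)$. In all three cases, $\mathcal W(Qx,\xi)$ therefore interpolates the same data as $\mathcal W$. Averaging over $Q$ completes the proof. ∎

### A.3 Proof of Lemma 3.2

Write $y=(z,\xi)$ and $\Phi(x,y)=\mathcal W(x,\xi)-\psi(x,z)$. Then $g_x=\nabla_y\Phi$, and both $g_x$ and $Y_x$ are locally Lipschitz in $y$.

The final value of a history can be changed without changing the state. Hence $\Phi_x=0$ on $X\times\mathcal R$, and so $\Phi(x,y)=\Phi(x',y)$ for $y\in\mathcal R$. Holding the strain at $x''$ for a short time keeps $y$ in $\mathcal R$. Differentiating along this motion gives
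$$(g_x-g_{x'})\cdot Y_{x''}=0\quad\text{on }\mathcal R, \tag{A.7}$$
which is part 1.

Put $K_x=H(z,\theta)-\mathcal D(d)$. Taylor expansion and (A.7) give, on $\mathcal R$,
$$K_x-K_{x'}=(g_x-g_{x'})\cdot Y_{x'}+O(|x-x'|^2)=O(|x-x'|^2).$$
Since $X$ is convex, part 2 follows.

For part 3, fix $y_0\in\mathcal R$ and a basis $e_i=Y_{x_i}(y_0)$, $i=1,\dots,j$, of $U$. For $f$ Lipschitz near $y_0$, define
$$\delta_lf=\lim_{\epsilon\to0}\frac1\epsilon\int_{[0,1]^j}\frac{\partial}{\partial t_l}\Big[f\Big(y_0+\epsilon\sum_it_ie_i\Big)\Big]\,dt .$$
The expression is bounded in $\epsilon$, and we take the limit along a fixed ultrafilter. The integral is a difference of averages over opposite faces of a small cube. Thus $\delta_l$ is linear, and it annihilates any function that is constant up to $o(\epsilon)$ on that cube. It has three further properties.

- For $\phi\in C^1$, we have $\delta_l\phi(f)=\nabla\phi(f(y_0))\cdot\delta_lf$. Also $\delta_ly=e_l$.
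- If $f=0$ on $\mathcal R$, then $\delta_lf=0$. Indeed, holding the strains $x_1,\dots,x_j$ for times $\epsilon t_1,\dots,\epsilon t_j$ leads to $y_0+\epsilon\sum t_ie_i+O(\epsilon^2)$.
- The matrix $S_{il}(x)=e_i\cdot\delta_lg_x$ is symmetric. It is the limit of $\epsilon^{-2}\int\partial_{t_l}\partial_{t_i}\Phi\,dt$, and weak derivatives commute.

Applying $\delta_l$ to (A.7), with $x'=x_0$ fixed and $x''=x_i$, gives
$$S_{il}(x)=S_{il}(x_0)-(g_x-g_{x_0})\cdot\delta_lY_{x_i}.$$
The right-hand side is affine in $g_x$. Its symmetrization in $(i,l)$ defines $S(g)$ for all $g$, and does not alter the values at $g=g_x$. Finally, the chain rule gives
$$\delta_lK_x=H_z\cdot\pi e_l+Y_x\cdot\delta_lg_x=H_z\cdot\pi e_l+S(g_x)[Y_x,e_l].$$
Since $K_x-K_{x_0}$ vanishes on $\mathcal R$, the left-hand side does not depend on $x$. This is (3.1). ∎

### A.4 Proof of Theorem 4.2

Transcendence implies that the vectors $v$ span $\mathbb R^k$. Hence $\pi|_U$ has a linear right inverse $\iota$. By Lemma 3.2, all the $g_x$ lie in a translate $\mathcal A$ of $U^\perp$, and $\dim(\mathcal A\times U)=n+k$. Define a polynomial map $\Pi:\mathcal A\times U\to\mathbb R^{3k}$ by
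$$\Pi(g,Y)=\big(\pi g,\ \pi Y,\ (\lambda-S(g)[Y,\cdot\,])\circ\iota\big).$$
By (3.1), $\Pi(g_x,Y_x)=(\theta,v,H_z)$. The $3k$ components of $\Pi$ are therefore algebraically independent. This forces $n+k\ge3k$.

Now let $n=2k$. We claim that no nonzero polynomial $Q$ on $\mathcal A\times U$ vanishes at all the points $(g_x,Y_x)$. The components of $\Pi$ form a transcendence basis, so any $Q\ne0$ satisfies
$$a_0(\Pi)+a_1(\Pi)Q+\dots+a_r(\Pi)Q^r=0$$
for some polynomials $a_i$ with $a_0\ne0$. If $Q$ vanished at those points, then $a_0(\theta,v,H_z)$ would vanish on $X$, contrary to transcendence.

Let $e\in U$ with $\pi e=0$. By (3.1) and the claim, $S(g)[Y,e]-\lambda(e)$ vanishes identically. So $S(g)[\cdot,e]=0$ for all $g\in\mathcal A$. By the symmetry of $S$, we get $\Pi(g,Y+te)=\Pi(g,Y)$ for all $t$. If $e\ne0$, then $\Pi$ depends on only $3k-1$ variables, which is impossible. ∎

### A.5 Proof of Theorem 4.4

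We build a material with many transcendental states. If $n=2k$, their kinetics must all be projections of a single convex function, and a packing argument excludes this. The last step is in the spirit of the non-universality results in [2, 3].

**Step 1: the material.** After an affine change of strain, assume that $X\supset[-2,6]\times\{0\}$. We test only such strains and identify them with scalars.

Choose a smooth even function $f$ and a number $K>2$ such that
$$f''>0,\qquad f(\tfrac12)=\tfrac12,\qquad f(u)=\tfrac12u^2\ \text{ for }|u|\notin(1/K,K).$$
To obtain one, let $f'$ rise above the identity on part of $(0,\frac12)$, then grow slowly until it lies below the identity, and rejoin it with zero net excess area.

Let $L=5^{2k}+1$ and $r_\ell=K^{-\ell}$ for $\ell=1,\dots,L$. Pick distinct numbers $\zeta_\ell\in(0,\min(1,R,T))$ and a smooth partition of unity on $\mathbb R$ with $\chi_\ell(\zeta_\ell)=1$. Set
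$$h(\zeta,\rho)=\sum_\ell\chi_\ell(\zeta)\,r_\ell^2f(\rho/r_\ell).$$
Then $h$ is even and uniformly strongly convex in $\rho$, and it equals $\rho^2/2$ for $|\rho|\ge1$. Moreover,
$$h(\zeta_\ell,r_j)=\tfrac12r_j^2\quad(j\ne\ell),\qquad h(\zeta_\ell,r_\ell/2)=\tfrac12r_\ell^2. \tag{A.8}$$

Take real numbers $\mu_2,\dots,\mu_k,\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$ that are linearly independent over $\mathbb Q$. Let $\Gamma:\mathbb R\to\mathbb R^k$ be smooth, with
$$\Gamma(x)=xe_1\ \ (x\le2),\qquad \Gamma(x)=(x,e^{\mu_2x},\dots,e^{\mu_kx})\ \ (x\ge5).$$
Define
$$\psi=\tfrac12|\Gamma(x_1)-z|^2+B|x|^2,$$
$$H=h(z_1,\theta_1)+\tfrac12\sum_{i\ge2}\theta_i^2+\epsilon\,\chi(z,\theta)\Big(e^{\alpha_1\theta_1}+\sum_{i\ge2}\theta_ie^{\alpha_i\theta_1}+\sum_{i\ge1}z_ie^{\beta_i\theta_1}\Big).$$
Here $\chi$ is smooth, has compact support in $\{\theta_1>3\}$, and equals $1$ near the set
$$\{(\zeta e_1,\ \Gamma(x)-\zeta e_1):\ 0\le\zeta\le1,\ 5\le x\le6\}.$$
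For large $B$ and small $\epsilon>0$, this is a nondegenerate material satisfying Assumption 2.4.

Under the strain $x=2$, the state stays on the first axis, and $\dot z_1=2-z_1\ge1$ while $z_1\le1$. Every state $\zeta_\ell e_1$ is therefore reached.

**Step 2: transcendence.** At $z=\zeta_\ell e_1$ and for $x\in[5,6]$, we have $\theta_1=x-\zeta_\ell$ and $H_{z_i}=\epsilon e^{\beta_i\theta_1}$. For $i\ge2$,
$$\theta_i=e^{\mu_ix},\qquad v_i-\theta_i=\epsilon e^{\alpha_i\theta_1}.$$
Also, $v_1$ equals $\epsilon\alpha_1e^{\alpha_1\theta_1}$ plus a polynomial in these functions. The algebra generated by $(\theta,v,H_z)$ thus contains $x$ and $3k-1$ exponentials with rationally independent exponents. Its transcendence degree is $3k$, so the state is transcendental.

**Step 3: packing.** Suppose there is a representation with $n\le2k$, and fix a reached pair over each state $\zeta_\ell e_1$. By Theorem 4.2, $n=2k$ and $\pi|_U$ is an isomorphism at each pair. Let $(e_1,V_\ell)\in U$ be the preimage of $e_1$.

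For $x=\zeta_\ell+\rho$ with $|\rho|\le1$, we have $v=h_\rho(\zeta_\ell,\rho)e_1$, and hence
$$\nabla\mathcal D(d)=h_\rho(\zeta_\ell,\rho)V_\ell.$$
At $\rho=0$ this gradient vanishes, so $\mathcal D(d)=0$ there. Part 2 of Lemma 3.2 then gives $\mathcal D(d)=h(\zeta_\ell,\rho)$.

For $0<\rho\le1$, let $d_\pm$ be the forces at $x=\zeta_\ell\pm\rho$. By convexity, $d_\pm$ maximizes $\pm d\cdot V_\ell$ over the set $\{\mathcal D\le h(\zeta_\ell,\rho)\}$. By part 1 of Lemma 3.2, $(d_+-d_-)\cdot V_\ell=2\rho$.

Now define the normalized widths
$$\|V\|_j=\frac1{2r_j}\sup\big\{(d-d')\cdot V:\ \mathcal D(d),\mathcal D(d')\le\tfrac12r_j^2\big\}.$$
By (A.8), $\|V_\ell\|_j=1$ for $j\ne\ell$, and $\|V_\ell\|_\ell=\frac12$. Hence $\max_j\|\cdot\|_j$ is a finite seminorm on the span of the $V_\ell$. In this seminorm the $V_\ell$ lie in the unit ball and are $\frac12$-separated.

Pass to the quotient by the null space and compare the volumes of balls of radii $\frac14$ and $\frac54$. This gives $L\le5^{2k}$, a contradiction. ∎

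### A.6 Proof of Corollary 4.5

Let $\phi$ be a smooth diffeomorphism of $\mathbb R^k$ that fixes $0$ and is the identity outside a compact subset of the interior of $Z$. Rewrite the material in the variable $\tilde z=\phi(z)$, with dissipation potential $H(z,\nabla\phi(z)^\top\tilde\theta)$. The response is unchanged, and the hypotheses of Theorem 4.1(a) persist. We obtain a representation of dimension $2k+1$ whose first internal variable is $\phi_1(z(t))$.

Along the history $x\equiv2$, these functions of $t$ span a space of uncountable dimension as $\phi$ varies. The representations in a single linear equivalence class contribute a subspace of dimension at most $2k+1$. There are therefore uncountably many classes. ∎

### A.7 Proof of Corollary 4.6

Choose $X$ rotation invariant, inside the half-space of positive determinant variable, and containing the minors of the given deformation gradients. By averaging over rotations, we may assume that the convex function defining each $W^e$ is invariant.

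The flow preserves $\det F^p=1$. On that set the minors of $F(F^p)^{-1}$ are
$$\big(F\operatorname{adj}F^p,\ (\operatorname{cof}F)(F^p)^\top,\ \det F\big).$$
This is linear in $x$, and invertibly so when $\det F^p\neq0$. Use it to define the energy of each grain for all $F^p$, and add $(\det F^p-1)^2|x|^2$. The added term changes no process. It makes the Hessian in $x$ positive definite on all of $X\times Z$, so Assumption 2.4 holds by compactness. Theorem 4.1(b) gives the first assertion.

For the second assertion, we check the hypothesis of Theorem 4.1(c) for any slip material with all $N_\alpha\ge3$. Write $G=\sqrt{2H}=(\sum f_\alpha^2)^{1/2}$, where $f_\alpha$ is a positive multiple of $(s_\alpha)_+^{(N_\alpha+1)/2}$. Each $f_\alpha$ is nonnegative, $C^{1,1}$ and convex in $\theta$. Hence $G$ is convex in $\theta$.

On bounded sets, (A.1) gives $|\nabla f_\alpha|^2\le CG$. Where $G>0$, it follows that $|\nabla G|\le C\sqrt G$ and, almost everywhere,
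$$|\nabla^2G|\le C\sum_\alpha\big(|\nabla^2f_\alpha|+|\nabla f_\alpha|^2/G\big)\le C.$$
At its zeros, $G$ vanishes quadratically. So $\nabla G$ is continuous and vanishes on $\{G=0\}$. Splitting any segment at its first and last zero of $G$ shows that $\nabla G$ is locally Lipschitz. ∎

### A.8 Proof of Theorem 4.8

For $N\ge3$, apply Theorem 4.1(c), whose hypothesis was verified in A.7.

Let $N<3$, and suppose that a non-aging representation exists. Apply Lemma 3.2 at the initial state. At $x_*$ the quantities $H$, $H_z$ and $v$ vanish, so $V=0$ and $\mathcal D(d)=0$ there. Hence $\lambda=0$ in (3.1), and $\mathcal D(d)=H$ for all $x$. By (A.1),
$$|V|^2\le CH. \tag{A.9}$$

Choose $\hat x$ with $\nabla s_1\cdot\hat x=1$ and $\nabla s_2\cdot\hat x=-1$, and put $x=x_*+t\hat x$. For small $t>0$ only the first system slips, at a rate $\dot\gamma$ comparable to $t^N$. Thus
$$v=\dot\gamma\,b_1,\qquad H\le Ct^{N+1},\qquad H_z\cdot w=\dot\gamma\,\theta\cdot(\nabla b_1)w\quad(w\in\mathbb R^k).$$
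Set $u_t=Y_x/\dot\gamma\in U$. By (A.9) and (3.1),
$$\pi u_t=b_1,\qquad |u_t|\le Ct^{(1-N)/2},\qquad S(g_x)[u_t,e]=-\theta\cdot(\nabla b_1)\pi e .$$

Write $S_*=S(g_{x_*})$ and $\theta_*=\theta(x_*,0)$. Since $|S(g_x)-S_*|\le Ct$, replacing $S(g_x)$ by $S_*$ in the last identity causes an error $O(t^{(3-N)/2})$. This tends to zero. Consequently,
$$S_*[u_t,\cdot\,]\ \to\ -\theta_*\cdot(\nabla b_1)\pi(\cdot)\qquad\text{as }t\to0.$$

The set $\{S_*[u,\cdot\,]:u\in U,\ \pi u=b_1\}$ is a finite-dimensional affine space, so it is closed. There is therefore $u^{(1)}\in U$ with
$$\pi u^{(1)}=b_1,\qquad S_*[u^{(1)},e]=-\theta_*\cdot(\nabla b_1)\pi e\quad\text{for all }e\in U.$$
The same argument with $-\hat x$ gives a vector $u^{(2)}$ for the second system. The symmetry of $S_*$ now yields
$$\theta_*\cdot(\nabla b_1)b_2=-S_*[u^{(1)},u^{(2)}]=\theta_*\cdot(\nabla b_2)b_1,$$
which contradicts Definition 4.7. ∎
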